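# Morphological Neural Networks as First-Order Approximators: Exact Gradient Error, Optimal Depth, and Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-Plus-Min (MPM) networks of depth $O(\log d)$ can approximate a smooth function of $d$ variables together with its gradient. Fotopoulos and Maragos, who proved this, left open what the gradient of a shallower network can do. We answer this for every depth $L\ge3$ and unrestricted width. The limiting gradients are exactly the unbiased estimators of the true gradient that combine at most $2^{L-1}$ vectors $e_i+e_j$. This gives a formula for the least mean-square gradient error of every target. Its worst-case relative value is exactly $(d+1)/2^L-1$ when $d\ge2^{L+1}+3$. For $d\ge5$, the least depth at which all gradients can be approximated in mean is $\lceil\log_2d\rceil+1$. The same depth gives uniform convergence of gradients, except possibly when $d$ is a power of two. Finally, at fixed depth $L$, approximating even the values of one linear neuron takes $\exp(\widetilde\Theta(d^{1/(L-1)}))$ units.

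## 1 Introduction

A linear neuron responds to all of its inputs at once, whereas a morphological neuron responds only to the input that wins a maximum or a minimum. How much depth does it take to make up for this difference?

For function values, very little is needed. Maragos and Schafer (1987) wrote averaging filters as suprema of erosions, and Luo and Fan (2021) showed that shallow min-max-plus networks with input multipliers are universal approximators. The gradients of such networks, however, are sparse (Dimitriadis and Maragos, 2021; Enaieh and Fercoq, 2026).

Fotopoulos and Maragos (2025) observed that these gradients also fail to approach the gradient of the target. They introduced the MPM network, whose units add a maximum to a minimum, and proved that it is a first-order universal approximator at depth $O(\log d)$. For shallow networks, they suggested that averaging an under-envelope and an over-envelope gives a better gradient estimator. They noted that it can have the wrong sign in several dimensions. They left open both a formal result on this estimator and the gap between shallow and deep networks. Their later work, which seeks to keep networks shallow, points out that the MPM remedy relies on depth (Fotopoulos and Maragos, 2026).

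The closest lower bounds concern other models. Grillo and Hofmann (2025) prove depth hierarchies for exact representation by maxout networks of bounded indegree. Hertrich and Stargalla (2026) prove exponential size bounds for exact computation by max-plus circuits with positive multipliers. Neither applies to approximation by MPM networks, which have unbounded indegree and multipliers of both signs.

**Contributions.**

- We characterize the limiting gradients of MPM networks at every depth $L\ge3$. Every achievable limit is obtained by averaging two envelopes, and signs can be preserved in every dimension.
- We compute the least mean-square gradient error for every target, and its exact worst case.
- We find the least depth for first-order universality. For convergence in mean, it is exact for all $d\ge3$. For uniform convergence, it is exact for all $d\ge5$ other than powers of two, where one layer remains undecided.
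- We determine the size needed to approximate a linear neuron at a given depth, up to a logarithm in the exponent.

## 2 Prerequisites

**MPM networks.** An MPM unit with inputs $z_j$ computes

$$
\alpha\Big(\big(w_0\vee\max_j(z_j+w_j)\big)+\big(m_0\wedge\min_j(z_j+w_j)\big)\Big),
$$

with arbitrary real parameters. A network of depth $L$ has $L$ fully connected layers of such units, and its last layer has one unit. Its size is the number of units. We write $\mathcal M_L$ for the functions these networks compute, by default on $Q=[0,1]^d$. Fotopoulos and Maragos fix $\alpha=1$ in the last layer. For $L\ge2$ this gives the same class, since $\alpha$ can be moved into the preceding layer, exchanging the two biases if it is negative.

**First-order approximation.** Functions in $C^1(Q)$ are taken to be restrictions of compactly supported $C^1$ functions on $\mathbb R^d$. The Euclidean norm is $|\cdot|$.

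**Definition.** The class $\mathcal M_L$ is *first-order universal in $L^p$* if every $f\in C^1(Q)$ is a uniform limit of functions $F_j\in\mathcal M_L$ with $\nabla F_j\to\nabla f$ in $L^p(Q)$.

The case $p=\infty$ is the notion of Fotopoulos and Maragos, with gradients taken almost everywhere.

**Atoms.** We call the vectors $e_i+e_j$ *atoms*, allowing $i=j$. Let $\Sigma_k$ be the set of linear combinations of at most $k$ atoms. It is a finite union of subspaces of dimension at most $k$, and it contains every vector with at most $k$ nonzero entries. Let $N_k$ be the norm with unit ball

$$
\operatorname{conv}\{z\in\Sigma_k:|z|=1\}.
$$

Then $N_k(z)\ge|z|$, with equality on $\Sigma_k$. This is a variant of the $k$-support norm of Argyriou, Foygel and Srebro (2012).

## 3 Shallow and deep morphological networks

We first describe the gradients available at each depth, and then turn to universality and size. The proofs are in Appendices A–D.

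**The gradient of a shallow network.** As a sequence of networks converges to $f$, their gradients may oscillate on ever finer scales. The gradient near a point $x$ is then described by a random vector $Z_x$.

**Theorem 1.** *Let $L\ge3$, $k=2^{L-1}$ and $f\in C^1(Q)$. Let $(Z_x)_{x\in Q}$ be uniformly bounded random vectors whose laws depend weakly continuously on $x$. The following are equivalent.*

1. *There are $F_j\in\mathcal M_L$ with bounded Lipschitz constants such that $F_j\to f$ uniformly and, for every continuous $\psi$,*
$$
\int_Q\psi(x,\nabla F_j(x))\,dx\longrightarrow\int_Q\mathbb E\,\psi(x,Z_x)\,dx .
$$
2. *For every $x$, we have $Z_x\in\Sigma_k$ almost surely and $\mathbb EZ_x=\nabla f(x)$.*

Limits of this kind are called gradient Young measures (Kinderlehrer and Pedregal, 1991), and the proof uses the standard lamination technique from that theory. The new point is that a network of depth exactly $L$ realizes all of them. Its last unit adds an under-envelope and an over-envelope, as Fotopoulos and Maragos proposed.

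For example, suppose $k\le d$. Let $Z_x$ keep $k$ uniformly chosen coordinates of $\nabla f(x)$ and multiply them by $d/k$. The network's gradient then behaves like the true gradient under dropout. In the construction, the set where some $\partial_iF_j$ and $\partial_if$ have opposite signs has volume tending to zero. So three layers preserve signs, in this sense, in every dimension.

**The least gradient error.** Define

$$
\mathcal E_L(f)=\inf\Big\{\liminf_j\int_Q|\nabla F_j-\nabla f|^2\;:\;F_j\in\mathcal M_L,\ F_j\to f\text{ uniformly}\Big\}.
$$

Widths, weights and Lipschitz constants are unrestricted here.

**Theorem 2.** *Let $L\ge3$ and $k=2^{L-1}$. For every $f\in C^1(Q)$,*

$$
\mathcal E_L(f)=\int_Q\big(N_k(\nabla f)^2-|\nabla f|^2\big)\,dx .
$$

*If $d\ge2^{L+1}+3$, then*

$$
\max_{f\text{ nonconstant}}\frac{\mathcal E_L(f)}{\int_Q|\nabla f|^2}=\frac{d+1}{2^L}-1,
$$

*and the maximum is attained by $f(x)=-\sqrt2\,x_1+x_2+\dots+x_d$.*

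The best network thus solves a minimum-variance sparsification problem, like those studied in distributed learning (Wang et al., 2018; Barnes et al., 2024). In the stated range, each added layer halves the worst-case second moment of the gradient. The fully connected MPM in the original experiments has $d=784$ and $L=6$. At that depth, the worst-case error is more than eleven times $\int|\nabla f|^2$, however wide the layers are.

**The depth of first-order universality.**

**Theorem 3.** *Let $d\ge3$.*

*(a) If $d>2^{L-1}$, there are a linear $f$ and $\gamma>0$ such that $|\nabla F-\nabla f|\ge\gamma$ almost everywhere for all $F\in\mathcal M_L$.*

*(b) If $d\le2^{L-1}$, then $\mathcal M_L$ is first-order universal in $L^p$ for every $1\le p<\infty$.*

*(c) If $d<2^{L-1}$ and $L\ge4$, then $\mathcal M_L$ is first-order universal in $L^\infty$. For fixed $d$, $L$ and $f\in C^2$, size $O(n^d)$ gives uniform errors $O(n^{-2})$ in value and $O(n^{-1})$ in gradient.*

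Computing one generic linear function already takes $\lceil\log_2d\rceil+1$ layers. The construction of Fotopoulos and Maragos first computes affine functions and then spends further depth selecting among them. Part (c) shows that, unless $d$ is a power of two or $d=3$, approximating all smooth functions to first order costs no further layer. It also attains the rates of linear interpolation, a comparison they made in one dimension.

**The size of shallow networks.** One might accept noisy gradients and ask only for accurate values. At small depth this has an exponential cost.

**Theorem 4.** *(a) Let $2\le L\le\log_2d+1$. Let $S^*$ be the least size of a depth-$L$ MPM network that approximates $x_1+\dots+x_d$ on $Q$ with uniform error at most $1/3$. For absolute constants $c,C>0$,*

$$
c\,d^{1/(L-1)}\le\log(dS^*)\le C\,d^{1/(L-1)}\log d .
$$

*(b) Fix $L\ge2$ and let $d\to\infty$. Let $\ell(x)=\sqrt{12/d}\sum_i(x_i-\frac12)$, which has norm one in $L^2(Q)$. If $F$ has depth $L$ and size $S$ with $\log S=o(d^{1/(2L-2)})$, then $\|F-\ell\|_2\ge1-o(1)$.*

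In (b), the network does asymptotically no better than the zero function. The lower bounds allow arbitrary real weights. They adapt the random restriction method of Håstad (1986) and the sensitivity bound of Boppana (1997).

Together, the theorems separate three regimes. Below depth $(1-o(1))\log d/\log\log d$, the values of the sum need superpolynomial size. At depth about $\beta\log_2d$, for fixed $0<\beta<1$, those values need only polynomial size, but the worst-case relative gradient error has order $d^{1-\beta}$. From depth $\lceil\log_2d\rceil+1$ onward, the gradient error vanishes.

## 4 Conclusion

Depth determines which gradients an MPM network can produce, and width cannot compensate for it. The logarithmic depth in the first-order universality theorem is necessary, and the parameter efficiency of that construction cannot be retained at constant depth.

Two gaps remain. For uniform convergence of gradients, when $d=3$ or $d\ge4$ is a power of two, we know the least depth only to within one layer. The size bounds differ by a factor $\log d$ in the exponent. Our results concern networks without residual connections, and they do not address which approximant training will find.

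## References

- Argyriou, A., Foygel, R., and Srebro, N. (2012). Sparse prediction with the $k$-support norm. arXiv:1204.5043.
- Barnes, L., et al. (2024). Efficient unbiased sparsification. arXiv:2402.14925.
- Boppana, R. (1997). The average sensitivity of bounded-depth circuits. *Information Processing Letters* 63.
- Dimitriadis, N., and Maragos, P. (2021). Advances in morphological neural networks: training, pruning and enforcing shape constraints. *ICASSP*.
- Enaieh, I., and Fercoq, O. (2026). Exploiting subgradient sparsity in max-plus neural networks. arXiv:2603.04133.
- Fotopoulos, K., and Maragos, P. (2025). Training deep morphological neural networks as universal approximators. arXiv:2505.09710.
- Fotopoulos, K., and Maragos, P. (2026). Correlational training of morphological neural networks. arXiv:2610.11740.
- Grillo, M., and Hofmann, T. (2025). On the expressivity of sparse maxout networks. arXiv:2510.14068.
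- Håstad, J. (1986). *Computational Limitations of Small-Depth Circuits*. PhD thesis, MIT.
- Hertrich, C., and Stargalla, M. (2026). Tropical circuits with scalar multiplication gates. arXiv:2607.11540.
- Kinderlehrer, D., and Pedregal, P. (1991). Characterizations of Young measures generated by gradients. *Archive for Rational Mechanics and Analysis* 115.
- Luo, Y., and Fan, S. (2021). Min-max-plus neural networks. arXiv:2102.06358.
- Maragos, P., and Schafer, R. (1987). Morphological filters, Part I. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 35.
- Thapen, N. (2022). Notes on switching lemmas. arXiv:2202.05651.
- Todd, M. (1976). *The Computation of Fixed Points and Applications*. Springer.
- Wang, H., et al. (2018). ATOMO: communication-efficient learning via atomic sparsification. arXiv:1806.04090.

## Organization of the appendix

- Appendix A collects basic properties of MPM networks.
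- Appendix B proves Theorems 1 and 2.
- Appendix C proves Theorem 3.
- Appendix D proves Theorem 4.

Throughout, $c_d$ denotes a constant that depends only on $d$ and may change between occurrences.

## A Basic properties of MPM networks

**Lemma A.1.** *The following hold on every compact box.*

*(a) The class $\mathcal M_L$ contains the constants and is closed under $F\mapsto\alpha F+c$.*

*(b) For finitely many $g_i,h_j\in\mathcal M_L$, we have $\max_ig_i+\min_jh_j\in\mathcal M_{L+1}$. In particular, $\mathcal M_L\subseteq\mathcal M_{L+1}$.*

*(c) Every $F\in\mathcal M_L$ is continuous and piecewise affine, with slopes in $\Sigma_{2^{L-1}}$. Every affine function with such a slope belongs to $\mathcal M_L$.*

*(d) Every $z\in\Sigma_{2k}$ is a sum $z'+z''$ with $z',z''\in\Sigma_k$ and $|z'|,|z''|\le c_d|z|$.*

*Proof.* We use the large-constant device of Fotopoulos and Maragos. Given disjoint sets $I,J$ of inputs to a unit, add a large $C$ to $w_0$ and to the weights in $I$. Subtract $C$ from $m_0$ and from the weights in $J$, and set the other weights to zero. The maximum now sees only $I$ and its bias, the minimum sees only $J$ and its bias, and the shifts cancel. Either bias can also be made inactive when its set is nonempty.

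After duplicating the hidden units of a network, we can put every unit beyond the first layer in this form. Such units can ignore additional inputs, so networks can be placed side by side. This gives (b).

A unit that sees only its biases is constant. Shifting all weights and biases of a unit by the same amount adds a constant to its output. This gives (a).

A first-layer unit has slopes of the form $\alpha(e_i+e_j)$, $\alpha e_i$ or $0$, and the device realizes each corresponding affine function. Every slope of a later unit is a multiple of a sum of at most two slopes from the preceding layer. Induction and (b) give (c).

For (d), express $z$ through linearly independent atoms. There are finitely many independent families, so the coefficients are at most $c_d|z|$ in absolute value. Divide the atoms into two groups of at most $k$. ∎

## B The gradients of shallow networks

We first build a Lipschitz function with the desired gradient statistics. We then split it into two functions whose slopes use half as many atoms, and reproduce each by an envelope.

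**Lemma B.1 (Envelopes).** *Let $L\ge3$, let $G$ be $K$-Lipschitz on $Q$ with $K>0$, and let $E\subset\operatorname{int}Q$ be nonempty and compact. Suppose that near each point of $E$, the function $G$ is affine with slope in $\Sigma_{2^{L-2}}$. Then some maximum of finitely many members of $\mathcal M_{L-1}$ is $c_dK$-Lipschitz and equals $G$ near $E$.*

*Proof.* Fix $y\in E$. Choose $r>0$ such that $G$ is affine, with slope $z$, on the cube $\|x-y\|_\infty\le r$. Split $z=z'+z''$ by Lemma A.1(d), set $M=2\sqrt d\,(K+|z'|)$, and define

$$
g_y(x)=G(y)+\langle z',x-y\rangle+\min\big\{\langle z'',x-y\rangle,\ M(r/2-\|x-y\|_\infty)\big\}.
$$

The last entry is a minimum of $2d$ affine functions of one coordinate each. Hence $g_y\in\mathcal M_{L-1}$ by Lemma A.1, and $g_y$ is $c_dK$-Lipschitz.

Near $y$ we have $g_y=G$, and on the cube we have $g_y\le G$. If $\rho=\|x-y\|_\infty\ge r$, then

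$$
g_y(x)\le G(y)+\sqrt d\,|z'|\rho-M\rho/2=G(y)-\sqrt d\,K\rho\le G(x).
$$

Cover $E$ by finitely many of the neighborhoods on which $g_y=G$, and take the maximum of these $g_y$. ∎

**Lemma B.2 (Lamination).** *Let $u$ be $K$-Lipschitz on $Q$. Suppose $\nabla u=\theta b+(1-\theta)c$ on an open set $\Omega\subset Q$, where $0<\theta<1$ and $|b|,|c|\le K$. For every $\epsilon>0$, we can change $u$ by at most $\epsilon$, on a compact subset of $\Omega$, so that:*

- *the new function is $(K+\epsilon)$-Lipschitz;*
- *its gradient equals $b$ and $c$ on disjoint open subsets of $\Omega$ of relative volumes at least $(1-\epsilon)\theta$ and $(1-\epsilon)(1-\theta)$.*

*Proof.* If $b=c$, cut $\Omega$ by a hyperplane. Otherwise, let $s$ be a continuous $1$-periodic function with slope $1-\theta$ on $(0,\theta)$ and slope $-\theta$ on $(\theta,1)$. Choose a smooth cutoff $0\le\chi\le1$, compactly supported in $\Omega$ and equal to one on an open subset of nearly full volume. Add to $u$ the function

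$$
\chi(x)\,s(T\langle b-c,x\rangle)/T .
$$

On $\Omega$, the new gradient is within $O(1/T)$ of the segment $[b,c]$. Where $\chi=1$, it equals $b$ or $c$, in proportions tending to $\theta$ and $1-\theta$. Take $T$ large. ∎

**Lemma B.3 (Prescribed gradients).** *Let $L\ge3$, $k=2^{L-1}$, $f\in C^1(Q)$, $R\ge\max(1,\sup_Q|\nabla f|)$ and $0<\delta<1$. For all sufficiently large $n$, the following holds. Divide $Q$ into $n^d$ equal cubes $P$ with centers $x_P$. For each $P$, let $Z_P$ be a finitely valued random vector in $\Sigma_k$ with $|Z_P|\le R$ and $\mathbb EZ_P=\nabla f(x_P)$.*

*Then there is a $c_dR$-Lipschitz $F\in\mathcal M_L$ with $\|F-f\|_\infty\le\delta$ such that, for every $P$, the law of $\nabla F$ at a uniform point of $P$ is within total variation distance $\delta$ of the law of $Z_P$.*

*Proof.* Put $\epsilon=\delta/4$.

*Step 1: flatten $f$.* Let $\ell_P$ be the first-order Taylor polynomial of $f$ at $x_P$. Let $\chi_P$ be a cutoff supported inside $P$ and equal to one on an open cube of relative volume $1-\epsilon$, with $|\nabla\chi_P|=O_{d,\epsilon}(n)$. Set

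$$
u=f+\sum_P\chi_P(\ell_P-f).
$$

Uniformly over the cubes, $|\ell_P-f|=o(1/n)$ and $|\nabla\ell_P-\nabla f|=o(1)$ on $P$. For large $n$, the function $u$ is therefore $\frac32R$-Lipschitz and within $\epsilon$ of $f$.

*Step 2: introduce the values of $Z_P$.* Apply Lemma B.2 repeatedly, each time separating one value of $Z_P$ from the conditional mean of the remaining values. With small enough tolerances, the resulting $u$ is $2R$-Lipschitz and within $2\epsilon$ of $f$. It has gradient $z$ on disjoint open sets $\Omega_{P,z}\subset P$ of relative volume at least $(1-\epsilon)^2\Pr[Z_P=z]$.

*Step 3: split $u$.* Write each value as $z=z'+z''$ by Lemma A.1(d). Starting from the zero function, apply Lemma B.2 on each $\Omega_{P,z}$ with

$$
b=-c=(z'-z'')/2,\qquad\theta=1/2 .
$$

Call the result $\phi$, and set $G=u/2+\phi$ and $H=u/2-\phi$. Both are $c_dR$-Lipschitz. On an open subset of $\Omega_{P,z}$ of relative volume at least $1-\epsilon$, they are locally affine, with slopes $(z',z'')$ or $(z'',z')$.

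*Step 4: take envelopes.* Choose compact subsets of these open sets, losing at most a further factor $1-\epsilon$ of volume, and let $E$ be their union. Apply Lemma B.1 to $G$ and to $-H$, and subtract the second envelope from the first. The result $F$ is a maximum plus a minimum of members of $\mathcal M_{L-1}$, so $F\in\mathcal M_L$. It is $c_dR$-Lipschitz and equals $u$ near $E$.

Since $(1-\epsilon)^4\ge1-\delta$, the claim on laws follows. Since $E$ meets every cube, $\|F-u\|_\infty\le c_dR/n$, which is at most $\epsilon$ for large $n$. ∎

**Proof of Theorem 1.** Assume (1). Taking $\psi(x,z)=\operatorname{dist}(z,\Sigma_k)$ and using Lemma A.1(c) shows that $Z_x\in\Sigma_k$ almost surely. Taking $\psi(x,z)=\chi(x)z_i$, for smooth $\chi$ supported inside $Q$, and integrating by parts shows that $\mathbb EZ_x=\nabla f(x)$. Both conclusions hold for almost every $x$, and hence for every $x$ by continuity.

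Assume (2), and choose $R\ge1$ with $|Z_x|\le R$. Partition $\{z\in\Sigma_k:|z|\le R\}$ into finitely many Borel sets of diameter at most $\delta$, each inside one of the subspaces forming $\Sigma_k$. Let $Z_P$ be the conditional expectation of $Z_{x_P}$ given this partition. It lies in $\Sigma_k$, has the same mean as $Z_{x_P}$, and differs from it by at most $\delta$. Apply Lemma B.3 with $\delta\to0$ and $n\to\infty$. Uniform continuity of $\psi$ on bounded sets and convergence of Riemann sums give (1). ∎

For the dropout example, take $Z_P=Z_{x_P}$, which is already finitely valued. Wherever $\partial_if(x)\ne0$, its sign eventually agrees with that of $\partial_if(x_P)$ for the cube containing $x$. Dominated convergence gives the statement about signs.

**Proof of Theorem 2.** Write $V(a)=N_k(a)^2-|a|^2$.

*Upper bound.* By the definition of $N_k$, every $a$ is the mean of a finitely valued $Z\in\Sigma_k$ with $|Z|=N_k(a)$. For this vector, $\mathbb E|Z-a|^2=V(a)$. Using these vectors in Lemma B.3, with $\delta\to0$ and $n\to\infty$, gives $\mathcal E_L(f)\le\int V(\nabla f)$.

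*Lower bound.* Let $F_j\in\mathcal M_L$ converge uniformly to $f$, and fix a grid of cubes $P$. The mean $a_{j,P}$ of $\nabla F_j$ over $P$ is a boundary integral of $F_j$. It therefore converges to the mean $a_P$ of $\nabla f$.

Almost everywhere, $|\nabla F_j|=N_k(\nabla F_j)$. By Jensen's inequality, the mean of $|\nabla F_j-a_{j,P}|^2$ over $P$ is at least $V(a_{j,P})$. Thus

$$
\liminf_j\|\nabla F_j-\nabla f\|_2\ge\Big(\sum_P\operatorname{vol}(P)V(a_P)\Big)^{1/2}-\max_P\sup_{x\in P}|\nabla f(x)-a_P| .
$$

Refining the grid proves the formula.

*Worst case.* The dual norm $N_k^*(u)$ is the greatest length of a projection of $u$ onto a span of at most $k$ atoms. We claim that, for $d\ge4k+3$,

$$
N_k^*(u)^2\ge\frac{2k}{d+1}|u|^2. \tag{1}
$$

Take the $2k+1$ entries of $u$ of largest absolute value, and let $\theta$ be the smallest of these absolute values. Group them into $k$ pairs of equal sign and one singleton, counting zero as positive. Define the excess of a pair by $\xi=u_i^2+u_j^2-2\theta^2$, and that of the singleton by $\xi=\max(u_i^2-2\theta^2,0)$. If $X$ is the total excess, then

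$$
|u|^2\le(d+1)\theta^2+X .
$$

The squared projection onto the atom of a pair is $(u_i+u_j)^2/2\ge2\theta^2+\xi/2$. The same lower bound holds for the singleton if its excess is positive. Discard a group of least excess, choosing the singleton if its excess is zero. The remaining $k$ atoms are orthogonal, so

$$
N_k^*(u)^2\ge2k\theta^2+\frac{k}{2(k+1)}X .
$$

Since $d+1\ge4(k+1)$, this proves (1). By duality, $N_k(a)^2\le\frac{d+1}{2k}|a|^2$ for all $a$.

Now let $u=(-\sqrt2,1,\dots,1)$, so that $|u|^2=d+1$. Regard any $k$ atoms as the edges of a graph on the coordinates, with loops allowed. Its connected components span orthogonal subspaces. A component with $s\ge2$ edges has at most $s+1$ vertices, so it contributes at most $s+2\le2s$ to the squared projection of $u$. A component with one edge contributes $1$, $2$ or $(\sqrt2-1)^2/2$. Hence $N_k^*(u)^2\le2k$, and

$$
N_k(u)^2\ge\frac{|u|^4}{N_k^*(u)^2}\ge\frac{d+1}{2k}|u|^2 .
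$$

This proves equality for the stated linear function. ∎

## C The depth of first-order universality

The networks of Appendix B have incorrect gradients on a small set. Uniform convergence needs a different construction. We split a linear interpolant into two functions, each depending locally on about half of the coordinates. After a small perturbation, we represent each of them exactly by an envelope.

Let

$$
\Delta=\{0\le x_1\le\dots\le x_d\le1\}.
$$

Its vertices are $v_0,\dots,v_d$, where $v_j$ consists of $j$ zeros followed by ones. Let $\Gamma$ be the group generated by coordinate permutations, sign changes and translations by $2\mathbb Z^d$. The images of $\Delta$ under $\Gamma$ form the $J_1$ triangulation of $\mathbb R^d$ (Todd, 1976), whose vertex set is $\mathbb Z^d$.

Put $t_i=\operatorname{dist}(x_i,2\mathbb Z)$. A simplex of the triangulation is specified by a unit lattice cube and an ordering of the $t_i$. The *type* of a vertex is its number of even coordinates. The group $\Gamma$ preserves types. Translation by $\mathbf 1=(1,\dots,1)$ preserves the triangulation and changes type $j$ to $d-j$.

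For $\varphi:\mathbb R^d\to\mathbb R$, let $T_m\varphi$ be affine on each simplex, equal to $\varphi$ at vertices of type less than $m$, and zero at the other vertices. With $t_{(1)}\le\dots\le t_{(d)}$ denoting the sorted distances, let

$$
C_m(x)=\sum_{j=1}^{m-1}j\,t_{(j)} .
$$

This function is $\Gamma$-invariant and affine on each simplex.

**Lemma C.1.** *Let $L\ge4$ and $2\le m\le\min(d,2^{L-2})$. Suppose each partial derivative of $\varphi\in C^1(\mathbb R^d)$ varies by at most $\eta>0$ on every axis-parallel cube of side two. Then, on any box with integer corners,*

$$
G=T_m\varphi+d\eta\,C_m
$$

*is a maximum of members of $\mathcal M_{L-1}$, one for each simplex of the box.*

*Proof.* For each simplex, we construct $g\in\mathcal M_{L-1}$ that equals $G$ on the simplex and is at most $G$ on the box. After a change of coordinates in $\Gamma$, we may assume that the simplex is $\Delta$. The hypothesis on $\varphi$ is preserved. Each new coordinate has the form $\pm x_j+c$ and so belongs to $\mathcal M_1$, which is all the construction uses.

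Set $v=v_{m-1}$ and

$$
A(x)=\max_{i<m}|x_i|,\qquad B(x)=\min_{j\ge m}\min(x_j,2-x_j).
$$

Define

$$
b_i=\varphi(v_{i-1})-\varphi(v_i)+d\eta\,i,\qquad g_0(x)=\sum_{i<m}b_ix_i+\varphi(v)B(x).
$$

*Step 1: comparison near $v$.* We show that $G=g_0$ on $\Delta$, and that

$$
A(x)\le B(x)\ \Longrightarrow\ G(x)\ge g_0(x),\ \text{ with equality only if }A(x)=x_{m-1}. \tag{2}
$$

The set $\{A\le B\}$ is the union of the images of $\Delta$ under signed permutations of $(x_i)_{i<m}$ and of $(x_j-1)_{j\ge m}$. On each of these simplices, $G-g_0$ is affine. Their vertices are of two kinds.

At a vertex with $A=B=0$, the type is at least $m$ and $C_m=0$. Hence $G=g_0=0$.

Every other vertex has the form $(u,\mathbf 1)$ with $u\in\{-1,0,1\}^{m-1}$. There, $G-g_0$ equals

$$
\Big[\varphi(u,\mathbf 1)-\varphi(v)-\sum_{i<m}u_i\big(\varphi(v_{i-1})-\varphi(v_i)\big)\Big]+d\eta\Big[\sum_{j<m}j\,|u|_{(j)}-\sum_{i<m}i\,u_i\Big],
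$$

where $|u|_{(j)}$ are the absolute values of the entries in increasing order.

If $0\le u_1\le\dots\le u_{m-1}$, both brackets vanish, the first by telescoping. Otherwise, the second bracket is a positive integer, by the rearrangement inequality. To bound the first, move from $v$ to $(u,\mathbf 1)$ one coordinate at a time, and note that $v_{i-1}-v_i=e_i$. By the mean value theorem, the bracket equals

$$
\sum_{i<m}u_i\big(\partial_i\varphi(\zeta_i)-\partial_i\varphi(\zeta_i')\big)
$$

for some $\zeta_i,\zeta_i'\in[-1,1]^d$. Its absolute value is at most $(m-1)\eta<d\eta$.

Thus $G-g_0$ is nonnegative at all these vertices, and it vanishes exactly at those with $0\le x_1\le\dots\le x_{m-1}$. These include the vertices of $\Delta$. Any point of equality is a convex combination of such vertices, so it satisfies $A=x_{m-1}$. This proves both claims.

*Step 2: a global minorant.* For $M>0$, define

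$$
h=g_0+b_{m-1}(A-x_{m-1})+M(B-A),\qquad g=\min(g_0,h).
$$

On $\Delta$ we have $A=x_{m-1}\le B$, so $g=g_0=G$.

Divide the box into finitely many full-dimensional polytopes on which $A$, $B$ and $G-g_0$ are affine and $G-g_0$ does not change sign. On a polytope where $G\ge g_0$, we already have $g\le G$.

On any other polytope, $G<g_0$ in the interior, so $B<A$ there by (2). At each of its vertices, therefore, $B\le A$ and $G\le g_0$. If $B<A$ at the vertex, then $h\le G$ there for all large $M$. If $B=A$, then (2) forces $G=g_0$ and $A=x_{m-1}$, so $h=G$ there. Since $G-h$ is affine on the polytope, $h\le G$ throughout it. One sufficiently large $M$ therefore gives $g\le G$ on the whole box.

*Step 3: depth.* Take also $M\ge b_{m-1}$. Then

$$
g=\sum_{i\le m-2}b_ix_i+\min\big\{b_{m-1}x_{m-1}+\varphi(v)B,\ (M+\varphi(v))B-(M-b_{m-1})A\big\}.
$$

Expanding $A$, the second summand is a minimum of functions $\beta x_i+\beta'B$. Each belongs to $\mathcal M_2$, because $\beta'B$ is either a minimum or a maximum of members of $\mathcal M_1$.

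Layer three takes the minimum of these functions and adds two of the terms $b_ix_i$. Layer four adds four more, and so on, by Lemma A.1. Layer $L-1$ thus accommodates

$$
2+4+\dots+2^{L-3}=2^{L-2}-2\ge m-2
$$

terms. Hence $g\in\mathcal M_{L-1}$, with size bounded in terms of $d$ and $L$. ∎

**Proof of Theorem 3.** For (a), the set $\Sigma_{2^{L-1}}$ is a finite union of proper subspaces. Choose $a$ outside it, and let $f(x)=\langle a,x\rangle$ and $\gamma=\operatorname{dist}(a,\Sigma_{2^{L-1}})$. Lemma A.1(c) gives the claim.

For (b), we have $L\ge3$ and $\Sigma_{2^{L-1}}=\mathbb R^d$. Apply Theorem 1 with $Z_x=\nabla f(x)$ and $\psi(x,z)=|z-\nabla f(x)|^p$.

For (c), let $\varphi(x)=nf(x/n)$. Since $\nabla f$ is uniformly continuous, the hypothesis of Lemma C.1 holds with some $\eta=\eta_n\to0$. Set

$$
m=\lceil(d+1)/2\rceil,\qquad m'=d+1-m,\qquad\tilde\varphi(x)=-\varphi(x+\mathbf 1).
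$$

Because $3\le d<2^{L-1}$, both $m$ and $m'$ lie between $2$ and $\min(d,2^{L-2})$. On $[0,n]^d$, define

$$
\Phi(x)=(T_m\varphi+d\eta\,C_m)(x)-(T_{m'}\tilde\varphi+d\eta\,C_{m'})(x-\mathbf 1).
$$

The translation can be absorbed in the first-layer weights. By Lemma C.1, $\Phi$ is a maximum plus a minimum of members of $\mathcal M_{L-1}$, so $\Phi\in\mathcal M_L$.

The first $T$-term contributes $\varphi$ at vertices of type less than $m$, and the second contributes $\varphi$ at all remaining vertices. Hence

$$
\Phi(x)=\Pi\varphi(x)+d\eta\big(C_m(x)-C_{m'}(x-\mathbf 1)\big),
$$

where $\Pi\varphi$ is the linear interpolant of $\varphi$ on the triangulation.

On each simplex, $\partial_i\Pi\varphi$ is a difference of $\varphi$ along an edge in direction $e_i$. It is therefore within $\eta$ of $\partial_i\varphi$. The functions $C_m$ and $C_{m'}$ and their gradients are bounded by $c_d$. Consequently, $\Phi-\varphi$ and its gradient are bounded by $c_d\eta$.

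Dividing all weights and biases by $n$ produces the network $F(x)=\Phi(nx)/n$ on $Q$. It satisfies

$$
\|F-f\|_\infty\le c_d\eta_n/n,\qquad\|\nabla F-\nabla f\|_\infty\le c_d\eta_n .
$$

There are $d!\,n^d$ simplices, so its size is $O(n^d)$. For $f\in C^2$ we can take $\eta_n=O(1/n)$. ∎

## D The size of shallow networks

We use Håstad's switching lemma in the form of Thapen (2022, Lemma 1). Consider an ordered list of conjunctions, each with at most $r$ literals, and a partial assignment of the variables. The *canonical decision tree* finds the first conjunction not yet falsified and queries its unassigned variables. It stops if that conjunction is satisfied, and otherwise repeats until none remains. A *$p$-random restriction* leaves each variable free independently with probability $p$, and otherwise assigns it a uniform bit.

**Switching lemma.** *For $p<1/9$ and $t\ge1$, the canonical tree under a $p$-random restriction has depth at least $t$ with probability at most $(9pr)^t$.*

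The canonical tree identifies the first satisfied conjunction in the list. This is what lets us apply it to real-valued maxima.

Restrict each input of a network to two real values, and identify these with a bit. Define

$$
I(F)=\sum_i\Pr[F(x)\ne F(x^{(i)})],
$$

where $x$ is uniform and $x^{(i)}$ has its $i$-th bit flipped.

**Lemma D.1.** *Let $d\ge2$, let $F$ have depth $L$ and size $S$, and put $s=\lceil\log_2(Sd)\rceil$. Then $I(F)\le72(144s)^{L-1}$.*

*Proof.* Suppose every input $z_j$ of a unit has a decision tree of depth at most $r$ with real leaves. List the conjunctions describing all these leaves, together with the empty conjunction for the bias. Order them by decreasing value of $z_j+w_j$, using $w_0$ for the bias.

The maximum in the unit is the value attached to the first satisfied conjunction, so the canonical tree computes it. A second list handles the minimum. The unit then has a decision tree whose depth is at most the sum of the two depths.

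Apply $L$ successive random restrictions, one for each layer. Use $p=1/72$ and $r=1$ for the first layer, and $p=1/(144s)$ and $r=2s$ afterwards. In every round, $9pr=1/8$.

Declare failure if a canonical tree of some hidden unit has depth at least $s$. By the switching lemma, applied layer by layer, failure has probability at most $2S\,8^{-s}\le1/(2d)$. Conditional on no failure, the output has a tree of expected depth at most $2\sum_{t\ge1}8^{-t}=2/7$.

The quantity $I$ is at most $d$, and it is also at most the depth of any decision tree for the function. For the combined restriction $\rho$, this gives

$$
\mathbb E\,I(F|_\rho)\le\tfrac12+\tfrac27<1 .
$$

Each variable remains free independently with probability $q=1/(72(144s)^{L-1})$, and the assigned bits are uniform. Hence $\mathbb E\,I(F|_\rho)=qI(F)$, which proves the lemma. ∎

**Proof of Theorem 4(a).** A network with error at most $1/3$ takes different values at adjacent vertices of $\{0,1\}^d$. Thus $I(F)=d$, and Lemma D.1 gives the lower bound.

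For the upper bound, we iterate a discrete Maragos–Schafer representation. As is standard for small-depth circuits, we alternate it with its dual so that adjacent layers merge.

Let $b=\lceil d^{1/(L-1)}\rceil$ and $D=b^{L-1}$. Then $d\le D\le2^{L-1}d\le d^2$. Put $q=3DL$, and let $\mathcal R$ be the set of vectors in $(q^{-1}\mathbb Z\cap[-1,1])^b$ whose entries sum to zero.

For $y\in[0,1]^b$ with mean $\mu$, both

$$
\max_{r\in\mathcal R}\min_i(y_i-r_i)\qquad\text{and}\qquad\min_{r\in\mathcal R}\max_i(y_i-r_i) \tag{3}
$$

are within $1/q$ of $\mu$. Indeed, every $r\in\mathcal R$ satisfies $\min_i(y_i-r_i)\le\mu\le\max_i(y_i-r_i)$. Also, rounding the entries of $y-\mu\mathbf 1$ up or down while preserving their sum gives an $r\in\mathcal R$ with $|y_i-r_i-\mu|\le1/q$ for all $i$.

Pad the input with zeros to length $D$, and place it at the leaves of a $b$-ary tree of height $L-1$. At a leaf, let $\underline y=\overline y$ be its value. At a node with children $1,\dots,b$, set

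$$
\underline y=\max_{r\in\mathcal R}\min_i(\overline y_i-r_i),\qquad\overline y=\min_{r\in\mathcal R}\max_i(\underline y_i-r_i).
$$

The operations in (3) are $1$-Lipschitz in the maximum norm. At height $j$, both values are therefore within $j/q$ of the mean of the leaves below the node.

By induction, each $\overline y_i$ at height $j-1\ge1$ is a minimum of units in layer $j-1$. So $\min_i(\overline y_i-r_i)$ is a single unit in layer $j$, and dually for the maxima. In the first layer, the padding is absorbed in the biases.

Layer $L$ outputs $D\underline y$ at the root, with error at most $D(L-1)/q\le1/3$. The size is at most $2D(2q+1)^b+1$, whose logarithm is $O(b\log d)$. ∎

**Proof of Theorem 4(b).** Let $x$ be uniform on $Q$, and let $x^{(i)}$ replace $x_i$ by $1-x_i$. Conditional on the unordered pairs $\{x_i,1-x_i\}$, Lemma D.1 applies. Hence

$$
J:=\sum_i\Pr[F(x)\ne F(x^{(i)})]\le72(144s)^{L-1}=o(\sqrt d).
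$$

Let $\sigma$ clip real numbers to $[-T,T]$. By reflection symmetry,

$$
\mathbb E\big[\sigma(F)(x_i-\tfrac12)\big]=\tfrac12\,\mathbb E\big[\big(\sigma(F(x))-\sigma(F(x^{(i)}))\big)(x_i-\tfrac12)\big]\le\tfrac T2\Pr[F(x)\ne F(x^{(i)})].
$$

Summing over $i$ gives $\mathbb E[\sigma(F)\ell]\le TJ\sqrt{3/d}$. Also, $\mathbb E\ell^4\le3$ gives $\mathbb E[\sigma(\ell)\ell]\ge1-3/T^2$. Since $\sigma$ is $1$-Lipschitz and $\|\ell\|_2=1$,

$$
\|F-\ell\|_2\ge\mathbb E\big[(\sigma(\ell)-\sigma(F))\,\ell\big]\ge1-\frac3{T^2}-TJ\sqrt{3/d}.
$$

Let $d\to\infty$ and then $T\to\infty$. ∎
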